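\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic normality\\ for a mixed-type association measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for a measure of association require its limiting distribution
under dependence. Kim, Moon and Jung obtained this distribution for their coefficient
$\xi_n'$ between a real-valued and a categorical variable. Their proof, like the
martingale proof available for related rank statistics, establishes two central limit
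theorems and joins them by conditioning. We give a shorter proof that needs neither
of the two. After a telescoping term is added to the statistic, a one-step recursion
shows that its characteristic function is close to that of a sum of i.i.d.\ vectors.
The asymptotic covariance is that of a single summand, and ties and degenerate limits
need no separate treatment. The only limit theorems quoted in the proof are L\'evy's
continuity theorem, Slutsky's lemma and the delta method. The same argument gives the
null distribution and a necessary and sufficient version of the regularity assumption.

\medskip\noindent
\textbf{Keywords and phrases:} Characteristic function, Chatterjee's rank correlation,
Lindeberg method, Measure of association, Runs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A long-standing way to detect association between two variables is to sort the sample
by one of them and compare neighboring values of the other. The runs test of
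\citet{WaldWolfowitz1940} and the rank correlation of \citet{Chatterjee2021} are both
of this kind. For a real-valued $X$ and a categorical $Y$, \citet{KimMoonJung2026}
proposed the normalized frequency $\xi_n'$ of matching neighbors as an estimator of a
population coefficient $\xi'$. Their main result (Theorem~3.6 there) is that
$\sqrt n(\xi_n'-\xi')$ is asymptotically normal under general dependence, with an
explicit variance.

Several routes to results of this type are known. \citet{Blumenthal1963} treated the
two-sample runs statistic under alternatives. For Chatterjee's coefficient,
\citet{LinHan2022} used a H\'ajek representation and normal approximation under local
dependence, and \citet{Kroll2026} used empirical process theory. For rank estimators
of Sobol' indices, \citet{Gamboa2022} used expansions based on the exponential
representation of order statistics. The simplest earlier route that we know is that of
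\citet{Chhaibi2026}. They take $X$ to be atomless and do not consider $\xi_n'$, but
the sums of adjacent products that they study, formed with class indicators, are its
building blocks.

The proofs of \citet{KimMoonJung2026} and \citet{Chhaibi2026} share a plan. The
statistic is split into a function of the $X$-sample and a conditionally centered
part. The first part obeys the classical central limit theorem. For the second, one
identifies a limiting covariance and proves a central limit theorem for dependent
variables. The former paper does this with the dependency-graph bound of
\citet{BaldiRinott1989}, and the latter with martingale theory. A conditioning
argument then combines the two limits.

We avoid the split altogether. One elementary inequality,
Lemma~\ref{lem:comparison}, shows that the neighbor of each label may be replaced, in
distribution, by a fresh label drawn at the same value of $X$. After this replacement
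the order of the sample is irrelevant and the summands are i.i.d. Hence there is no
conditional covariance whose convergence must be proved, no limit theorem for
dependent variables to invoke, and no pair of limits to combine.

The ingredients have classical sources. The telescoping term is the coboundary of
\citet{Gordin1969}, and it plays the role that the Doob decomposition plays in
\citet{Chhaibi2026}. Comparing two sums one term at a time is the method of
\citet{Lindeberg1922}, and dropping the latest term to gain independence is its usual
adaptation to weakly dependent sequences. Conditional replicates of the response
underlie the pick-freeze method of sensitivity analysis \citep{Janon2014}, and
\citet{KimMoonJung2026} use them to motivate $\xi_n'$. Our contribution is to make
the replicated sample the target of the Lindeberg comparison, which undoes the sorting.

Section~\ref{sec:coefficient} recalls the coefficient and represents its asymptotic
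variance. Section~\ref{sec:asymptotics} states the main theorem and its by-products,
and Section~\ref{sec:discussion} comments on the method. The whole proof of the main
theorem consists of Proposition~\ref{prop:covariance}(i), the identities in
Section~\ref{subsec:iid}, and Appendix~\ref{app:main}.

\section{The coefficient and its asymptotic variance}
\label{sec:coefficient}

\subsection{Definition}

We keep the notation of \citet{KimMoonJung2026}. Throughout, $X$ has an arbitrary
distribution on $\mathbb R$, the number $k\ge2$ is fixed, and $Y\in\{1,\ldots,k\}$ is
not almost surely constant. Let $g=(g_1,\ldots,g_k)$ be a Borel map from $\mathbb R$
to the probability vectors such that $g_j(X)=P(Y=j\mid X)$ almost surely. Put
$p_j:=P(Y=j)$ and
\begin{gather*}
h(x):=\sum_{j}g_j(x)^2,\qquad \tau(x):=\sum_j g_j(x)^3,\qquad
m(x):=\sum_j p_jg_j(x),\\
A:=E[h(X)],\qquad B:=\sum_jp_j^2=E[m(X)]<1,\qquad \rho:=\sum_jp_j^3 .
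\end{gather*}
With $f(a,b):=(a-b)/(1-b)$, the population coefficient is $\xi':=f(A,B)$.

Let $(X_\ell,Y_\ell)_{\ell=1}^n$ be i.i.d.\ copies of $(X,Y)$, and let
$(X_{(\ell)},Y_{(\ell)})_{\ell=1}^n$ be these pairs listed by increasing $X$. Ties are
broken uniformly, using randomness independent of the data. Let $\hat p_j$ be the
sample proportion of class $j$, and set
\[
A_n:=\frac1{n-1}\sum_{\ell=1}^{n-1}\mathbf 1\{Y_{(\ell+1)}=Y_{(\ell)}\},\qquad
B_n:=\sum_j\hat p_j^2,\qquad \xi_n':=f(A_n,B_n),
\]
with $\xi_n':=0$ if $B_n=1$.

Let $\mathcal X_n$ be the $\sigma$-field generated by $X_1,\ldots,X_n$ and the
tie-breaking randomness. Given $\mathcal X_n$, the labels $Y_\ell$ are independent
with laws $g(X_\ell)$, and the sorting permutation is fixed. Therefore
\begin{equation}
\label{eq:condind}
\text{given $\mathcal X_n$, the labels $Y_{(1)},\ldots,Y_{(n)}$ are independent
and $Y_{(\ell)}$ has law $g(X_{(\ell)})$.}
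\end{equation}

\subsection{Representation by a conditional replicate}

The asymptotic variance found by \citet{KimMoonJung2026} is
\[
\kappa_D^2:=\nabla f(A,B)^\top\Sigma\,\nabla f(A,B),\qquad
\Sigma:=\begin{pmatrix}\sigma_A^2&\sigma_{AB}\\ \sigma_{AB}&\sigma_B^2\end{pmatrix},
\]
where, with all functions evaluated at $X$,
\begin{align*}
\sigma_A^2&:=E[h-3h^2+2\tau]+\operatorname{Var}(h),\qquad
\sigma_B^2:=4(\rho-B^2),\\
\sigma_{AB}&:=4E\Bigl[\sum_jp_jg_j^2-hm\Bigr]+2E[(h-A)(m-B)].
\end{align*}
This matrix is the covariance of one bounded random vector. Let $Y'$ be such that,
given $X$, the labels $Y$ and $Y'$ are independent with law $g(X)$. For
$x\in\mathbb R$ and labels $a,b$, define
\[
\psi(x,a,b):=\mathbf 1\{a=b\}+g_a(x)-g_b(x),\qquad
\Psi(x,a,b):=\begin{pmatrix}\psi(x,a,b)-A\\ 2(p_a-B)\end{pmatrix}.
\]
Both coordinates of $\Psi$ lie in $[-2,2]$. Averaging $\mathbf 1\{a=b\}$ over $a$ with
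weights $g_a(x)$ gives $g_b(x)$, which the last term of $\psi$ cancels. Hence
\begin{equation}
\label{eq:free}
\sum_ag_a(x)\Psi(x,a,b)=\begin{pmatrix}h(x)-A\\ 2\{m(x)-B\}\end{pmatrix}
\qquad\text{does not depend on $b$.}
\end{equation}

\begin{proposition}[Representation of the variance]
\label{prop:covariance}
\leavevmode
\begin{enumerate}
\item[(i)] The vector $\Psi(X,Y,Y')$ has mean zero and covariance matrix $\Sigma$.
\item[(ii)] We have
$\kappa_D^2=\operatorname{Var}\{\psi(X,Y,Y')-2(1-\xi')p_Y\}/(1-B)^2$, and
$\kappa_D^2=0$ if and only if $\xi'=1$.
\end{enumerate}
\end{proposition}
The calculation is in Appendix~\ref{app:covariance}. The main theorem uses only
part~(i).

\section{Asymptotic properties of $\xi_n'$}
\label{sec:asymptotics}

\subsection{Connection to an i.i.d.\ sum}
\label{subsec:iid}

Set $Y_{(0)}:=1$ and define
\[
T_n:=\frac1{\sqrt n}\sum_{\ell=1}^n\Psi(X_{(\ell)},Y_{(\ell)},Y_{(\ell-1)}),\qquad
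R_n:=\sum_{\ell=1}^{n-1}
\bigl\{g_{Y_{(\ell)}}(X_{(\ell)})-g_{Y_{(\ell)}}(X_{(\ell+1)})\bigr\}.
\]
Pairing the term $g_a$ of each summand with the term $-g_b$ of the next gives
\begin{equation}
\label{eq:telescope}
\sum_{\ell=1}^n\psi(X_{(\ell)},Y_{(\ell)},Y_{(\ell-1)})=nA_n+R_n+c_n,
\end{equation}
where $c_n:=\mathbf 1\{Y_{(1)}=1\}-A_n+g_{Y_{(n)}}(X_{(n)})-g_1(X_{(1)})$ lies in
$[-2,2]$. For the second coordinate, expanding the square gives
\[
\sum_{\ell=1}^n2(p_{Y_{(\ell)}}-B)=n(B_n-B)-n\sum_j(\hat p_j-p_j)^2,
\]
and $E[n\sum_j(\hat p_j-p_j)^2]=1-B$. Consequently,
\begin{equation}
\label{eq:expansion}
T_n=\sqrt n\begin{pmatrix}A_n+R_n/n-A\\ B_n-B\end{pmatrix}+O_p(n^{-1/2}).
\end{equation}
The remainder $R_n$ is bounded by the variation of $g$ along the sample:
\begin{equation}
\label{eq:Dn}
|R_n|\le D_n:=\sum_{\ell=1}^{n-1}\|g(X_{(\ell+1)})-g(X_{(\ell)})\|_1\le 2n .
\end{equation}

If the third argument of each summand of $T_n$ were a fresh draw from
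$g(X_{(\ell)})$, then $T_n$ would be a normalized sum of i.i.d.\ copies of
$\Psi(X,Y,Y')$, merely listed in sorted order. Lemma~\ref{lem:comparison} shows that,
because of Eq.~\eqref{eq:free}, this substitution changes the characteristic function
at any fixed point by only $O(n^{-1/2}+E[D_n]/n)$.

\subsection{Asymptotic normality under dependence}

The following are Assumption~3.5 and Theorem~3.6 of \citet{KimMoonJung2026}. We write
$V_I(\cdot)$ for total variation on an interval $I$.

\begin{assumption}
\label{asm:variation}
For some version of $g$ and some nonrandom compact intervals $I_n$, we have
$nP(X\notin I_n)\to0$ and $\max_jV_{I_n}(g_j)=o(\sqrt n)$.
\end{assumption}

\begin{theorem}[General asymptotic normality of $\xi_n'$]
\label{thm:main}
Under Assumption~\ref{asm:variation},
\[
\sqrt n(\xi_n'-\xi')\xrightarrow{d}N(0,\kappa_D^2),\qquad n\to\infty .
\]
\end{theorem}
Appendix~\ref{app:main} contains the proof. It allows $X$ to have atoms, $\Sigma$ to
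be singular, and $\kappa_D^2$ to vanish.

\subsection{Asymptotic normality under independence}

The null limit, proved separately as Theorem~3.2 of \citet{KimMoonJung2026}, is the
case of constant $g$.

\begin{corollary}[Null distribution]
\label{cor:null}
If $X$ and $Y$ are independent, then $\sqrt n\,\xi_n'\xrightarrow{d}N(0,\kappa^2)$,
where $\kappa^2:=\{B(1+B)-2\rho\}/(1-B)^2>0$. If $\hat\kappa^2$ is this expression
with $\hat p_j$ in place of $p_j$, then $\hat\kappa^2\xrightarrow{p}\kappa^2$ and
$\sqrt n\,\xi_n'/\hat\kappa\xrightarrow{d}N(0,1)$.
\end{corollary}
See Appendix~\ref{app:null} for the deduction.

\subsection{Results without the variation assumption}

A few more lines describe $\xi_n'$ for every distribution of $(X,Y)$. Let
\[
Q_n:=\sum_{\ell=1}^{n-1}\|g(X_{(\ell+1)})-g(X_{(\ell)})\|_2^2 .
\]

\begin{proposition}[Arbitrary conditional probabilities]
\label{prop:general}
The following hold without Assumption~\ref{asm:variation}.
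\begin{enumerate}
\item[(i)] $\xi_n'\to\xi'$ almost surely.
\item[(ii)] $\sqrt n(\xi_n'-\xi')+Q_n/\{2(1-B)\sqrt n\}\xrightarrow{d}N(0,\kappa_D^2)$.
\item[(iii)] The conclusion of Theorem~\ref{thm:main} holds if and only if
$Q_n=o_p(\sqrt n)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:general}. Part~(i) is Theorem~3.1 of
\citet{KimMoonJung2026}, who also observe in their Section~4.2.2 that $Q_n$ enters the
conditional bias of $A_n$. Part~(ii) and the sufficiency in part~(iii) are
counterparts of Theorems~2.1 and~2.2 of \citet{Chhaibi2026}, where Sobol' estimators
are centered using the expected quadratic variation.

\begin{remark}
Suppose that $X$ is bounded and $g$ is H\"older continuous with exponent
$\alpha\in(1/4,1/2]$. By Jensen's inequality,
$Q_n\le C\sum_\ell(X_{(\ell+1)}-X_{(\ell)})^{2\alpha}=O(n^{1-2\alpha})=o(\sqrt n)$.
Part~(iii) therefore applies, although such a $g$ can have infinite variation on every
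interval.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The proof rests on two cancellations. In a term-by-term comparison with summands of
size $n^{-1/2}$, each of the $n$ steps must cost $o(1/n)$ on average. The telescoping
term removes the error of order $n^{-1/2}$, through Eq.~\eqref{eq:free}. The error of
order $1/n$ nearly averages out, because a neighbor and a replicate have nearly the
same conditional law. That second-order term is never computed, which is why no
conditional variances appear.

The comparison concerns distributions only. It does not assert that $\xi_n'$ is close
in probability to an average of functions of the individual observations. It also uses
the fact that neighbors on the line form a path, so nearest-neighbor graphs of a
multivariate $X$ would require a further argument.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:covariance}}
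\label{app:covariance}

\begin{proof}
(i) The mean is zero by Eq.~\eqref{eq:free}. Write $\psi=\psi(X,Y,Y')$ and suppress the
argument $X$. Given $X$, the variables $g_Y$ and $g_{Y'}$ are independent with mean
$h$ and second moment $\tau$, and $\mathbf 1\{Y=Y'\}(g_Y-g_{Y'})=0$. Thus
\[
E[\psi^2\mid X]=h+2(\tau-h^2),\qquad
E[\psi\,p_Y\mid X]=\sum_jp_jg_j^2+\sum_jp_jg_j^2-hm .
\]
It follows that
\begin{align*}
\operatorname{Var}(\psi)&=E[h+2\tau-2h^2]-A^2=\sigma_A^2,\\
\operatorname{Cov}(\psi,2p_Y)&=E\Bigl[4\sum_jp_jg_j^2-2hm\Bigr]-2AB=\sigma_{AB},
\end{align*}
and $\operatorname{Var}(2p_Y)=4(\rho-B^2)=\sigma_B^2$.

(ii) The formula follows from (i) and
$\nabla f(A,B)=(1-B)^{-1}(1,\ \xi'-1)^\top$. Put
$u(x,a,b):=\psi(x,a,b)-2(1-\xi')p_a$. If $\kappa_D^2=0$, then for $P_X$-almost every
$x$, the value $u(x,a,b)$ is the same for all $a,b$ with $g_a(x)g_b(x)>0$. But
\[
u(x,a,a)+u(x,b,b)-u(x,a,b)-u(x,b,a)=2\qquad\text{for }a\ne b .
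\]
So $g(X)$ is almost surely a point mass, which gives $A=1$ and $\xi'=1$. Conversely,
if $\xi'=1$, then $P(Y=Y')=A=1$, and $u(X,Y,Y')=1$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}[Neighbors versus replicates]
\label{lem:comparison}
Let $w:\mathbb R\times\{1,\ldots,k\}^2\to[-\varepsilon,\varepsilon]$ be a Borel
function such that $\mu(x):=\sum_ag_a(x)w(x,a,b)$ does not depend on $b$. Put
$S_\ell:=\sum_{s=1}^\ell w(X_{(s)},Y_{(s)},Y_{(s-1)})$, with $S_0:=0$. Then
\[
\Bigl|E\bigl[e^{iS_n}\bigr]-\bigl(E\bigl[e^{iw(X,Y,Y')}\bigr]\bigr)^n\Bigr|
\le n\varepsilon^3+\varepsilon^2(1+E[D_n]).
\]
\end{lemma}

\begin{proof}
Define
\[
\varphi(x,b):=\sum_ag_a(x)e^{iw(x,a,b)},\quad
\lambda(x):=\sum_bg_b(x)\varphi(x,b),\quad
r(x,b):=\varphi(x,b)-\lambda(x).
\]
Since $|e^{iv}-1-iv|\le v^2/2$ for real $v$, every $\varphi(x,b)$ lies within
$\varepsilon^2/2$ of $1+i\mu(x)$, and so does their average $\lambda(x)$. Hence
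\begin{equation}
\label{eq:r}
|r(x,b)|\le\varepsilon^2,\qquad \sum_bg_b(x)r(x,b)=0 .
\end{equation}
Write $E_n:=E[\,\cdot\mid\mathcal X_n]$ and $\chi_\ell:=E_n[e^{iS_\ell}]$. By
Eq.~\eqref{eq:condind}, we may average over $Y_{(\ell)}$ first, which gives
$\chi_\ell=E_n[e^{iS_{\ell-1}}\varphi(X_{(\ell)},Y_{(\ell-1)})]$. That is,
\begin{equation}
\label{eq:recursion}
\chi_\ell=\lambda(X_{(\ell)})\chi_{\ell-1}+\delta_\ell,\qquad
\delta_\ell:=E_n\bigl[e^{iS_{\ell-1}}r(X_{(\ell)},Y_{(\ell-1)})\bigr].
\end{equation}
Clearly $|\delta_1|\le\varepsilon^2$. For $\ell\ge2$, replacing $S_{\ell-1}$ by
$S_{\ell-2}$ changes $\delta_\ell$ by at most $\varepsilon\cdot\varepsilon^2$. Given
$\mathcal X_n$, the sum $S_{\ell-2}$ is independent of $Y_{(\ell-1)}$. Therefore, by
both parts of Eq.~\eqref{eq:r},
\[
|\delta_\ell|
\le\varepsilon^3+\Bigl|\sum_bg_b(X_{(\ell-1)})\,r(X_{(\ell)},b)\Bigr|
\le\varepsilon^3+\varepsilon^2\|g(X_{(\ell-1)})-g(X_{(\ell)})\|_1 .
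\]
As $\chi_0=1$ and $|\lambda|\le1$, iterating Eq.~\eqref{eq:recursion} yields
\[
\Bigl|\chi_n-\prod_{\ell=1}^n\lambda(X_{(\ell)})\Bigr|
\le\sum_{\ell=1}^n|\delta_\ell|\le n\varepsilon^3+\varepsilon^2(1+D_n).
\]
The product equals $\prod_\ell\lambda(X_\ell)$, whose factors are i.i.d.\ with mean
$E[e^{iw(X,Y,Y')}]$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the version of $g$ in Assumption~\ref{asm:variation}. With probability at least
$1-nP(X\notin I_n)\to1$, the whole sample lies in $I_n$, and then
$D_n\le\sum_jV_{I_n}(g_j)=o(\sqrt n)$. By Eq.~\eqref{eq:Dn}, it follows that
$R_n=o_p(\sqrt n)$ and $E[D_n]=o(n)$.

Fix $t\in\mathbb R^2$. By Eq.~\eqref{eq:free}, Lemma~\ref{lem:comparison} applies to
$w=t^\top\Psi/\sqrt n$ with $\varepsilon=2\|t\|_1/\sqrt n$, and its bound tends to zero
because $E[D_n]=o(n)$. Taylor's formula and Proposition~\ref{prop:covariance}(i) now
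give
\begin{equation}
\label{eq:cf}
E\bigl[e^{it^\top T_n}\bigr]
=\Bigl(1-\frac{t^\top\Sigma t}{2n}+O(n^{-3/2})\Bigr)^n+o(1)
\longrightarrow e^{-t^\top\Sigma t/2}.
\end{equation}
By L\'evy's continuity theorem, $T_n\xrightarrow{d}N_2(0,\Sigma)$. By
Eq.~\eqref{eq:expansion} and $R_n=o_p(\sqrt n)$, the vector
$\sqrt n(A_n-A,B_n-B)^\top$ has the same limit. Since $B<1$, the map $f$ is
differentiable at $(A,B)$ and $P(B_n=1)\to0$. The delta method finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:null}}
\label{app:null}

\begin{proof}
Take $g_j\equiv p_j$. Then $\xi'=0$, and Assumption~\ref{asm:variation} holds for any
$I_n$ with $P(X\notin I_n)\le n^{-2}$. By Proposition~\ref{prop:covariance}(ii), we
have $\kappa_D^2>0$ and
\[
(1-B)^2\kappa_D^2=\operatorname{Var}\bigl(\mathbf 1\{Y=Y'\}-p_Y-p_{Y'}\bigr)
=(B-4\rho+2\rho+2B^2)-B^2 .
\]
Thus $\kappa_D^2=\kappa^2$, and Theorem~\ref{thm:main} gives the first claim. The
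others follow from $\hat p_j\xrightarrow{p}p_j$, continuity, and Slutsky's lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}
\label{app:general}

Versions of the next lemma are proved by Lusin's theorem in \citet{Chatterjee2021} and
\citet{KimMoonJung2026}.

\begin{lemma}
\label{lem:variation}
For every distribution of $(X,Y)$, we have $E[D_n]=o(n)$.
\end{lemma}

\begin{proof}
Let $\eta>0$. Step functions with finitely many steps are dense in $L^1(P_X)$, so
there is such a function $\gamma:\mathbb R\to\mathbb R^k$ with
$E\|g(X)-\gamma(X)\|_1\le\eta$. The triangle inequality gives
\[
D_n\le\sum_jV_{\mathbb R}(\gamma_j)+2\sum_{\ell=1}^n\|g(X_\ell)-\gamma(X_\ell)\|_1 .
\]
Hence $\limsup_nE[D_n]/n\le2\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
(i) By Eqs.~\eqref{eq:condind} and~\eqref{eq:free}, the left side of
Eq.~\eqref{eq:telescope} has mean $nA$. So $|E[A_n]-A|\le(E[D_n]+2)/n\to0$.

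As in \citet{Chatterjee2021}, we pass to almost sure convergence by the inequality of
\citet{McDiarmid1989}: if a function $F$ of $n$ independent arguments changes by at
most $c$ when one argument is changed, then
$P(|F-E[F]|\ge s)\le2\exp\{-2s^2/(nc^2)\}$. Break ties using i.i.d.\ uniform marks
$U_\ell$, and let $F=(n-1)(1-A_n)$ be the number of label changes in the sorted
sequence. Deleting a triple $(X_\ell,Y_\ell,U_\ell)$ lowers this number by $0$, $1$ or
$2$, and inserting one raises it by $0$, $1$ or $2$, so we may take $c=2$. Then
$P(|A_n-E[A_n]|\ge\eta)$ is summable for every $\eta>0$, and $A_n\to A$ almost surely
by the Borel--Cantelli lemma. The strong law gives $B_n\to B$ almost surely, and $f$
is continuous at $(A,B)$.

(ii) The derivation of Eq.~\eqref{eq:cf} used Assumption~\ref{asm:variation} only
through $E[D_n]=o(n)$. By Lemma~\ref{lem:variation}, the convergence
$T_n\xrightarrow{d}N_2(0,\Sigma)$ therefore always holds. Given $\mathcal X_n$, the
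summands of $R_n$ are independent, so
$\operatorname{Var}(R_n\mid\mathcal X_n)\le Q_n\le D_n$. Moreover,
\[
E[R_n\mid\mathcal X_n]
=\sum_{\ell=1}^{n-1}g(X_{(\ell)})^\top\{g(X_{(\ell)})-g(X_{(\ell+1)})\}
=\frac{Q_n+h(X_{(1)})-h(X_{(n)})}2 .
\]
Thus $E[(R_n-Q_n/2)^2]\le E[D_n]+1/4=o(n)$, and $R_n$ may be replaced by $Q_n/2$ in
Eq.~\eqref{eq:expansion} with an error $o_p(1)$. The delta method gives
\[
\sqrt n\Bigl\{f\Bigl(A_n+\frac{Q_n}{2n},B_n\Bigr)-\xi'\Bigr\}
=\sqrt n(\xi_n'-\xi')+\frac{Q_n}{2(1-B_n)\sqrt n}\xrightarrow{d}N(0,\kappa_D^2),
\]
where we ignore the event $\{B_n=1\}$, whose probability tends to zero. Since
$Q_n=o_p(n)$ and $B_n-B=O_p(n^{-1/2})$, replacing $B_n$ by $B$ in the last fraction
costs $o_p(1)$.

(iii) Put $Z_n:=\sqrt n(\xi_n'-\xi')$ and $q_n:=Q_n/\{2(1-B)\sqrt n\}\ge0$.
Sufficiency is immediate from (ii). Conversely, if $Z_n$ and $Z_n+q_n$ have the same
limit in distribution, then
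\[
E[\arctan(Z_n+q_n)-\arctan Z_n]\to0 .
\]
The integrand is nonnegative, and for $K,\eta>0$ it is at least
$\eta/\{1+(K+\eta)^2\}$ on the event $\{|Z_n|\le K,\ q_n\ge\eta\}$. The probability of
this event therefore tends to zero. As $(Z_n)$ is tight, $q_n\xrightarrow{p}0$.
\end{proof}

\end{document}
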